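# On the Non-Identifiability of Attention Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Brunner et al. (2020) that, on long sequences, the output of a self-attention head does not determine its attention weights. The existing proof finds a null vector of the value matrix and then works out how much of it can be added before a weight turns negative. We solve for the *relative* change of each weight. Every solution of norm less than one is then admissible, and the theorem reduces to counting linear equations. The same coordinates give a lower bound on how far apart two distributions with the same output can be.

## 1 Introduction

In this paper we revisit *attention identifiability*: for a given input, can the weights of an attention head be recovered from its output? If they cannot, an explanation read off the weights has competitors that fit the computation equally well.

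Brunner et al. (2020) answered the question in terms of the sequence length $d_s$ and the head dimension $d_v$. Infinitely many real weight matrices give the same output when $d_s>d_v$. Infinitely many matrices of probability distributions do so when $d_s>d_v+1$. The longest part of their proof is the part that keeps the weights nonnegative.

In Section 3.1 we prove both statements, with their dimension bounds, by an argument in which positivity is immediate. The idea is to look for linear relations among the *weighted* value vectors. This device is classical in convexity and linear programming (Douglas, 1964; Dikin, 1967), and our contribution is to apply it here.

In Section 3.2 we compare the two proofs. The original is already elementary, so the saving is modest in absolute terms: one of its two stages disappears, and the remaining one cannot be avoided. In Sections 3.3 and 3.4 we show that the bounds are sharp and estimate the size of the ambiguity. The proof of the theorem uses nothing after Section 3.1.

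## 2 Background on Transformers

An attention head (Vaswani et al., 2017) receives embeddings $E\in\mathbb R^{d_s\times d}$ and forms queries and keys $Q,K\in\mathbb R^{d_s\times d_q}$. Its contribution to the layer output is $AT$, where

$$
A=\operatorname{softmax}\!\left(\frac{QK^\top}{\sqrt{d_q}}\right),\qquad T=EW^VH,
$$

with $W^V\in\mathbb R^{d\times d_v}$ and $H\in\mathbb R^{d_v\times d}$. We need two properties of these matrices.

- Each row $a=(a_1,\dots,a_{d_s})$ of $A$ has positive entries that sum to one.
- The rows $t_1,\dots,t_{d_s}$ of $T$ lie in the row space of $H$, which has dimension at most $d_v$.

The rest of the network sees $A$ only through $AT$. Any $B$ with $BT=AT$ therefore gives the same model output. We write $\mathbf 1$ for the all-ones column. The dimension of a convex set is that of its affine hull.

## 3 Attention Identifiability

The equation $BT=AT$ constrains each row of $B$ separately, so we state the result for one row.

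**Theorem** (Brunner et al., 2020). *Let $a$ be any row of $A$.*

1. *The real row vectors $b$ with $bT=aT$ form an affine space of dimension at least $d_s-d_v$.*
2. *The strictly positive probability vectors among them form a convex set of dimension at least $d_s-d_v-1$.*

*In particular, $BT=AT$ has infinitely many solutions if $d_s>d_v$. If $d_s>d_v+1$, infinitely many of them have positive rows that sum to one.*

### 3.1 Proof by relative changes

Intuitively, a weight that changes by less than 100% stays positive, however small it was.

Formally, write

$$
b_j=a_j(1+u_j). \tag{1}
$$

Since every $a_j$ is positive, this is an affine bijection between $u$ and $b$, so it preserves dimension. The conditions $bT=aT$ and $\sum_j b_j=1$ become

$$
\text{(a)}\quad\sum_j u_j\,a_jt_j=0,\qquad\qquad\text{(b)}\quad\sum_j u_j\,a_j=0. \tag{2}
$$

The $t_j$ lie in a space of dimension at most $d_v$, so (2a) amounts to at most $d_v$ homogeneous linear equations in $d_s$ unknowns. This proves part 1.

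With the one further equation (2b), the solutions form a subspace $U$ of dimension at least $d_s-d_v-1$. Every $u$ in the open unit ball of $U$ has all $|u_j|<1$, so (1) makes it a positive probability vector with output $aT$. The set in part 2 is convex, being defined by linear conditions, and it contains the image of this ball. This proves part 2. ∎

### 3.2 Comparison with the null space argument

The argument of Brunner et al. has two stages. The first bounds the rank of $T$ and counts the dimensions of the left null spaces of $T$ and $[T,\mathbf 1]$. The second takes a left null vector $\tilde a$ of $[T,\mathbf 1]$ and finds a step $\lambda>0$ with $a+\lambda\tilde a\ge0$. It singles out the negative coordinates, forms

$$
\lambda_{\max}=\min_{j:\ \tilde a_j<0}\left(-\frac{a_j}{\tilde a_j}\right),
$$

and checks that this number is positive. The shortest earlier version we know, which Brunner et al. also give, replaces the formula by a ball whose radius is chosen small enough for the given $a$. One can also deduce non-uniqueness from Carathéodory's theorem, but the standard proof of that theorem contains the same minimum of ratios.

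The second stage is needed because $\tilde a$ is chosen without reference to $a$. In (2) the weights are already part of the equations. There is thus no split by sign, no minimum of ratios, and no radius to choose: radius one works for every row of every head on every input.

What remains is the fact that $m$ homogeneous equations in $n$ unknowns leave at least $n-m$ degrees of freedom. Every proof must use or reprove this fact, since part 1 for arbitrary values is equivalent to it.

The finer conclusions of the original argument are retained. Multiplying the rows of a matrix by the nonzero numbers $a_j$ does not change its rank, so the two dimensions in the theorem are exactly

$$
d_s-\operatorname{rank}T\qquad\text{and}\qquad d_s-\operatorname{rank}[T,\mathbf 1].
$$

Also, $u\mapsto(a_ju_j)_j$ maps $U$ onto the left null space of $[T,\mathbf 1]$. Every direction in that null space can therefore be followed for a positive distance inside the simplex.

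For a masked row, apply the proof to the $s$ visible tokens. The bounds hold with $s$ in place of $d_s$, and the masked weights stay zero.

### 3.3 Sharpness of the bounds

Let $d_s>d_v$. Take $t_1,\dots,t_{d_v}$ linearly independent and all other $t_j$ zero. Then $bT=aT$ says exactly that $b_j=a_j$ for $j\le d_v$. The other $d_s-d_v$ coordinates are free in part 1, and they are positive with a prescribed sum in part 2. Both bounds are attained.

For $d_s=d_v+1$ the probability vector in this example is unique. The informal condition "longer than the head dimension" is therefore exact for real weights and needs one more token for distributions. This agrees with the threshold in Section 3.3 of Brunner et al.

### 3.4 The size of the ambiguity

A set of large dimension could still be too small to matter for interpretation. Relative coordinates give a bound on its size that does not involve the values.

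As an example, take scalar values $(t_1,t_2,t_3)=(0,1,2)$ and $a=(\frac14,\frac12,\frac14)$. Then $u=(1,-1,1)$ solves (2), and $\pm u$ give the distributions $(\frac12,0,\frac12)$ and $(0,1,0)$. They have the same output and share no token. In general they need share only a few.

**Proposition 1.** *Let $d_s>d_v+1$. Every row $a$ is the average of two probability vectors $b^+,b^-$ with output $aT$ whose supports share at most $d_v+1$ tokens. Their total variation distance is at least the mass of $a$ outside its $d_v+1$ largest entries.*

*Proof.* We use the rounding argument of Beck & Fiala (1981) and Bárány & Grinberg (1981). Choose $u\in U\cap[-1,1]^{d_s}$ so that $J=\{j:|u_j|<1\}$ is as small as possible. If $|J|>d_v+1$, then (2) has a nonzero solution supported on $J$. Moving $u$ along it until a coordinate in $J$ first reaches $\pm1$ makes $J$ smaller, a contradiction. Hence $|J|\le d_v+1$.

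Put $b_j^\pm=a_j(1\pm u_j)$. By (2), these are probability vectors with output $aT$, and their average is $a$. For $j\notin J$, one of $b_j^+$ and $b_j^-$ is zero. Finally,

$$
\frac12\sum_j|b_j^+-b_j^-|=\sum_j a_j|u_j|\ge\sum_{j\notin J}a_j.\qquad ∎
$$

For uniform attention with $d_s=512$ and $d_v=64$, the distance is at least $447/512>0.87$, whatever the values are. Multiplying $u$ by a factor just below one makes both distributions strictly positive and nearly preserves the distance.

## 4 Related Work

Jain & Wallace (2019) found empirically that quite different attention distributions can lead to nearly the same prediction. Wiegreffe & Pinter (2019) examined what such examples imply for explanation. The exact statement proved here is due to Brunner et al. (2020), whose argument is the closest to ours and supplies the dimension count. Sun & Marasović (2021) and Naim & Asher (2024) build on the same null spaces to define and study projected attention weights. The weighted vectors $a_jt_j$ have been used to measure token importance by Kobayashi et al. (2020) and Cunningham & Muça Cirone (2026).

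Bhardwaj et al. (2021) point out that an alternative attention matrix need not arise from queries and keys of dimension $d_q$. The theorem of Brunner et al. does not require this. In Appendix A we show by a separate argument that non-identifiability survives the extra requirement when $d_q\ge d_v$.

Substitution (1) has a long history outside machine learning. Douglas (1964) uses bounded multiplicative perturbations to characterize extreme measures with prescribed integrals. The image of the unit ball of $U$ under (1) is the ellipsoid of the affine scaling method of Dikin (1967).

## 5 Conclusion

We proved the non-identifiability of attention weights with one substitution and one count of equations. Measuring changes relative to the weights removes the step-size argument and keeps the sharp dimension bounds. It also shows that diffuse attention is ambiguous by a large margin in total variation. We leave open how much ambiguity remains when $d_q<d_v$ and the alternatives must come from queries and keys.

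## A Alternatives Generated by Queries and Keys

This appendix treats the stricter notion of Bhardwaj et al. (2021) for an unmasked head. It covers the standard choice $d_q=d_v$ and is not needed for Section 3.

**Proposition 2.** *If $d_q\ge d_v\ge1$ and $d_s>d_v+1$, then infinitely many matrices $B=\operatorname{softmax}(Q'K'^\top/\sqrt{d_q})$, with $Q',K'\in\mathbb R^{d_s\times d_q}$, satisfy $BT=AT$.*

*Proof.* Every logit matrix of rank at most $d_v$ has the form $Q'K'^\top/\sqrt{d_q}$, so it suffices to construct such logits.

Let $S$ be the column space of $[T,\mathbf 1]$. Choose $G\in\mathbb R^{d_s\times r}$, with rows $g_j$, so that the columns of $[G,\mathbf 1]$ are a basis of $S$. Then $r\le d_v$ and $S\ne\mathbb R^{d_s}$. For probability vectors $a$ and $b$, the equation $bT=aT$ is equivalent to $bG=aG$.

We first match the output using $G$ as the key matrix. This is the classical existence argument for log-linear models (cf. Birch, 1963). For a row $a$ of $A$ and a row vector $\theta\in\mathbb R^r$, let

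$$
F(\theta)=\log\sum_j\exp\big(\theta\cdot(g_j-aG)\big).
$$

For $\theta\ne0$ the exponents have $a$-weighted mean zero. They are not all zero, because the columns of $[G,\mathbf 1]$ are independent. Their maximum is therefore positive, and compactness of the unit sphere gives $F(\theta)\ge c\|\theta\|$ for some $c>0$. Hence $F$ has a minimizer, where $\nabla F=0$ reads

$$
\operatorname{softmax}(\theta G^\top)\,G=aG.
$$

Collect one minimizer for each row of $A$ in a matrix $\Theta\in\mathbb R^{d_s\times r}$.

If $\Theta=0$, which includes the case $r=0$, all rows of $A$ have the same output. The theorem gives infinitely many positive probability vectors $b$ with that output. Using $b$ in every row requires only the logits $\mathbf 1\log b$, of rank at most one.

Otherwise, fix $i,k$ with $\Theta_{ik}\ne0$ and a column $w\notin S$. Let $G_\varepsilon$ be $G$ with $\varepsilon w$ added to column $k$. For each row $a$ of $A$, consider the equation

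$$
\operatorname{softmax}(\theta G_\varepsilon^\top)\,G=aG.
$$

At $\varepsilon=0$, the Jacobian of the left side in $\theta$ is the covariance matrix of the $g_j$ under a strictly positive distribution. It is positive definite, again by independence of the columns of $[G,\mathbf 1]$. The implicit function theorem gives continuous solutions $\Theta(\varepsilon)$ for small $\varepsilon$, with $\Theta(0)=\Theta$.

The matrix $B_\varepsilon=\operatorname{softmax}(\Theta(\varepsilon)G_\varepsilon^\top)$ then satisfies $B_\varepsilon T=AT$ and has logits of rank at most $r$. The entrywise logarithm of its $i$th row, read as a column, equals $\varepsilon\,\Theta_{ik}(\varepsilon)\,w$ modulo $S$. The coefficient $\varepsilon\,\Theta_{ik}(\varepsilon)$ is continuous, vanishes at zero, and is nonzero for small $\varepsilon\ne0$. It takes infinitely many values, so infinitely many of the $B_\varepsilon$ are distinct. ∎

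If $E$ has full row rank, every such pair $Q',K'$ can be produced on the given input by changing only the query and key projections.
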